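# A Universal Import-by-Query Algorithm for $\mathcal{ALCHIQ}$ Ontologies with Hidden Content

Claude

*Autonomous unpublished manuscript*

## Abstract

In the import-by-query framework, a reasoner must decide whether a visible knowledge base $\mathcal K_v$ is consistent with a hidden TBox $\mathcal T_h$ that it can reach only through an oracle. The known algorithm for $\mathcal{ALCHIQ}$ requires $\mathcal K_v$ to be HT-safe and acyclic, and it runs in N2ExpTime. We give a deterministic algorithm for $\mathcal{ALCHIQ}$ that assumes neither condition, never errs, and halts exactly when finitely many oracle answers determine the result. It therefore works for every $\mathcal K_v$ for which any algorithm works against all hidden $\mathcal{ALCHIQ}$ TBoxes. On HT-safe acyclic inputs with numbers in unary, it runs in exponential time, matching ExpTime-hardness, and asks only queries of polynomial size. For HT-safe $\mathcal K_v$, we also show that it halts whenever $\mathcal T_h$ is in $\mathcal{ALCHI}$, and we replace acyclicity by a decidable condition that is both necessary and sufficient.

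## 1. Introduction

Ontologies are often built by reusing other ontologies, whose owners may not wish to disclose their axioms. The *import-by-query* framework (Cuenca Grau, Motik, & Kazakov, 2009; Cuenca Grau & Motik, 2012) addresses this situation. The owner of a TBox $\mathcal T_h$ publishes a signature $\Gamma$ and an oracle that answers queries over $\Gamma$. A client with a knowledge base $\mathcal K_v$ then uses the oracle to decide whether $\mathcal K_v\cup\mathcal T_h$ is satisfiable.

The central positive result is Theorem 11 of Cuenca Grau and Motik (2012), and we know of no later improvement. It provides an algorithm for $\mathcal K_v$ and $\mathcal T_h$ in the description logic $\mathcal{ALCHIQ}$, provided that $\mathcal K_v$ is *HT-safe* and *acyclic*. The algorithm runs in nondeterministic doubly exponential time, with an exponential bound on the number and size of its queries. The same authors show that no algorithm exists for certain knowledge bases violating these conditions. Their results leave open how far the conditions are from being necessary, and whether the running time is optimal.

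In this paper we strengthen their theorem as follows. Both ontologies are in $\mathcal{ALCHIQ}$ throughout.

1. We present a *universal* algorithm. It is correct whenever it halts, and it halts exactly when finitely many oracle answers determine the result. If any import-by-query algorithm handles a pair $(\Gamma,\mathcal K_v)$ against all hidden TBoxes, then ours does too.
2. On HT-safe acyclic inputs, we reduce N2ExpTime to ExpTime, which is optimal, and we reduce the bound on query size to polynomial. This assumes numbers in unary; for numbers in binary we obtain NExpTime.
3. For HT-safe $\mathcal K_v$, we characterize the pairs $(\Gamma,\mathcal K_v)$ that admit an algorithm against all hidden TBoxes, and we prove that the characterization is decidable.
4. For HT-safe $\mathcal K_v$, we show that no acyclicity condition is needed if $\mathcal T_h$ is in $\mathcal{ALCHI}$.

We claim no time bound for the universal algorithm in general. In Section 6 we show that no bound in terms of the visible input is possible.

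## 2. Preliminaries

In this section we fix notation, recall the two conditions of the earlier theorem, and collect some model constructions.

### 2.1 Knowledge Bases and Oracles

We use the standard syntax and semantics of $\mathcal{ALCHIQ}$, without the unique name assumption. All restrictions are regarded as possibly negated concepts $\geq j\,R.C$. An ABox is *normalized* if it consists of possibly negated atomic concept and role assertions, and inequalities.

An *HT-rule* (Motik, Shearer, & Horrocks, 2009) has variables $x,y_1,y_2,\dots$. Its body is a conjunction of atomic concept atoms and of role atoms joining $x$ with some $y_i$, and each $y_i$ occurs in such a role atom. Its head is a disjunction of atoms of the same two kinds, equalities $y_i\approx y_j$, and atoms $\geq j\,R.C(x)$ with $C$ a possibly negated atomic concept.

A *flat axiom* is an HT-rule, a role inclusion, or a concept inclusion without nested restrictions. A *flat knowledge base* consists of finitely many flat axioms and a nonempty normalized ABox. Every $\mathcal{ALCHIQ}$ knowledge base can be flattened by introducing fresh names for subconcepts, substituting away equalities, and adding $A(a)$ for a fresh $A$ if the ABox is empty. This does not affect consistency with TBoxes that avoid the fresh names, so we assume that $\mathcal K_v$ is flat. For a TBox $\mathcal T$, naming subconcepts yields a set $\mathcal T^\flat$ of flat axioms, and the models of $\mathcal T$ are the reducts of the models of $\mathcal T^\flat$.

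Let $\Gamma$ be a finite signature. An $\mathcal{ALCHIQ}$ TBox is *admissible* if all symbols it shares with $\mathcal K_v$ are in $\Gamma$. An *input* is a triple $\langle\Gamma,\mathcal K_v,\mathcal T_h\rangle$ with $\mathcal T_h$ admissible, and we put $N=|\mathcal K_v|+|\Gamma|$.

A *query* is a connected $\mathcal{ALCHIQ}$ ABox $\mathcal A$ over $\Gamma$, where two individuals are adjacent if they occur together in any assertion. The *ABox satisfiability oracle* reports whether $\mathcal T_h\cup\mathcal A$ is satisfiable. The framework also has oracles for concept satisfiability and ABox entailment. Their queries $C$ and $\langle\mathcal A,\alpha\rangle$ are answered by asking $\{C(a)\}$ and $\mathcal A\cup\{\neg\alpha\}$, so we need not treat them separately.

An *import-by-query algorithm* for a class of inputs is a possibly nondeterministic oracle Turing machine that receives $\Gamma$ and $\mathcal K_v$. On each input in the class, all its runs must be finite, and some run must accept if and only if $\mathcal K_v\cup\mathcal T_h$ is satisfiable.

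### 2.2 HT-Safety and Acyclicity

Both conditions apply to $\mathcal K_v=\mathcal R_v\cup\mathcal A_v$ with $\mathcal R_v$ a set of HT-rules (Cuenca Grau & Motik, 2012, Definitions 6 and 7).

An atomic concept outside $\Gamma$ is *safe* if, in some rule body, it is applied to a variable of a role atom whose role is in $\Gamma$. The *reduced rules* are obtained by deleting all rules with a safe concept in the body, and all head atoms that mention a safe concept. Then $\mathcal K_v$ is *HT-safe* if the following hold.

- **(S1)** Every interpretation of $\Gamma$ expands to a model of the reduced rules.
- **(S2)** In every rule body, both variables of each role atom with a role in $\Gamma$ carry a safe concept.

Acyclicity is defined through a datalog program with equality. Its constants are the individuals of $\mathcal A_v$ and a constant $v_C$ for each possibly negated atomic concept $C$. Let $D$ be its least model, with equal constants identified. We use only the following properties, which restate the rules of the program.

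- **(D1)** $D$ satisfies the positive assertions of $\mathcal A_v$.
- **(D2)** If the body of a rule of $\mathcal R_v$ holds in $D$, then *every* head atom holds. Here $\geq j\,R.C(d)$ is read as $R(d,v_C)\wedge\mathit{Succ}(d,v_C)$, together with $C(v_C)$ if $C$ is atomic.
- **(D3)** All concepts of $\Gamma$ hold at the individuals of $\mathcal A_v$ and at all targets of $\mathit{Succ}$.
- **(D4)** If a role of $\Gamma$ joins $d$ and $d'$, then all roles of $\Gamma$ join them in both directions. Each $d$ is so joined to at most one element.
- **(D5)** The relation $\Gamma\text{-}\mathit{Desc}$ is transitive and contains all $\mathit{Succ}$-pairs joined by a role of $\Gamma$.

The knowledge base is *acyclic* if $D$ contains no fact $\Gamma\text{-}\mathit{Desc}(v_C,v_C)$. This can be tested in polynomial time (Cuenca Grau & Motik, 2012, Proposition 4).

### 2.3 Stars, Immersions, and Forests

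We view an interpretation $I$ of a finite signature as a labeled graph, and call it a *structure*. Its reduct to $\Gamma$ is $I|_\Gamma$, and its substructure induced by a set $Z$ is $I[Z]$. The label $\lambda(x)$ is the set of atomic concepts true at $x$, and $\lambda(x,y)$ is the set of atomic and inverse roles true of $(x,y)$. If $\lambda(x,y)\neq\emptyset$, then $y$ is a *neighbor* of $x$; this allows $y=x$.

The *link* from $x$ to a neighbor $y$ is $\mathsf{lk}(x,y)=(\lambda(x),\lambda(x,y),\lambda(y))$. The inverse of a link $w=(t,\ell,t')$ is $w^-=(t',\ell^-,t)$. The *star* of $x$ consists of $\lambda(x)$ and the multiset of links from $x$. A *substar* is obtained by deleting links.

A flat axiom inspects only an element and its neighbors, and it never compares $x$ with a $y_i$ for equality. This gives the following facts.

- **(L1)** Flat axioms can be evaluated on stars, and a structure satisfies them if and only if all its stars do.
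- **(L2)** Multiplicities of links matter only up to a computable threshold. For $\mathcal{ALCHI}$ axioms, it matters only which links occur.
- **(L3)** In a model of a finite set of flat axioms, each element has a *support*: a set of neighbors such that every substar retaining them satisfies the axioms. It suffices to take $j$ witnesses for each concept $\geq j\,R.C$ of the axioms that holds at the element.

An *immersion* $h:X\to Y$ is a map that preserves the labels of elements and edges exactly and is injective on the neighbors of each element. It is a *covering* if it is surjective and maps the neighbors of each $x$ onto those of $h(x)$. Immersions compose, and they remain immersions between reducts.

**Lemma 1.** *Let $J$ be a model of a set of flat axioms. If every star of $X$ is a substar of a star of $J$, then $X$ is an induced substructure of a model of these axioms.*

*Proof.* Assign to each element of $X$ a star of $J$ containing its own. For each link $w$ of an assigned star that is not yet realized, attach a fresh neighbor via $w$, and assign to it a star of $J$ containing $w^-$. After $\omega$ rounds every element has exactly its assigned star, and (L1) applies. □

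A *forest* is a structure whose domain is arranged in finitely many finitely branching rooted trees, such that each edge joins two (possibly equal) roots, or a parent and its child. A parent need not be a neighbor of its child, so reducts of forests are forests. A *forest model* is a model that is a forest whose roots are exactly the named elements.

**Lemma 2.** *Let $I$ be a model of a flat knowledge base, with a finite support chosen for each element. There is a forest model $M$ with an immersion $h:M\to I$ that maps the children of each $u$ injectively into the support of $h(u)$. In particular, $M$ can be chosen with bounded branching.*

*Proof.* Start with the substructure of $I$ induced by the named elements, with $h$ the identity. Repeatedly give each node $u$ one child for every element in the support of $h(u)$ that is not yet the image of a neighbor of $u$, copying labels from $I$. The star of $u$ is then a substar of the star of $h(u)$ that retains the support. □

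A *coloring* assigns one of finitely many colors to each element. We represent a color $c$ by a fresh concept $P_c$. A colored star is *proper* if its links lead to pairwise distinct colors.

**Lemma 3.** *For each set $\mathcal S$ of proper colored stars over $\Gamma$, there is an $\mathcal{ALCHIQ}$ TBox $\mathcal T[\mathcal S]$ over $\Gamma$ and fresh symbols such that the reducts of its models to $\Gamma$ and the colors are exactly the colored structures with all stars in $\mathcal S$.*

*Proof.* Take a fresh role $U$, and a fresh role $S_\ell$ for each nonempty edge label $\ell$. The TBox states that the colors partition the domain, and it contains:

- $R\sqsubseteq U$ and $R^-\sqsubseteq U$ for each role $R\in\Gamma$;
- $S_\ell\sqsubseteq R$ for each $R\in\ell$;
- $\top\sqsubseteq\ \leq 1\,U.P_c$ for each color $c$; and
- $\top\sqsubseteq\bigsqcup_{\sigma\in\mathcal S}C_\sigma$.

Identify labels with complete conjunctions of literals. Then $C_\sigma$ is the conjunction of the central label of $\sigma$; of $\exists S_\ell.t'$ and all $\forall R.\neg P_c$ with $R\notin\ell$ a possibly inverse role over $\Gamma$, for each link $(t,\ell,t')$ of $\sigma$ leading to a color $c$; and of $\forall U.\neg P_c$ for every other color $c$.

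In a model, each element has at most one $U$-successor of each color, so $C_\sigma$ forces its star to be $\sigma$. For the converse, interpret $U$ as the neighbor relation and $S_\ell$ as the set of pairs labeled exactly $\ell$. □

### 2.4 Monadic Second-Order Logic

We encode a forest with a bounded number of roots as a labeled binary tree, by adding a top node above the roots and using the first-child/next-sibling representation. The top label records the structure on the roots and the values of individuals. The label of an element records its concepts and the edge from its parent. Monadic second-order logic (MSO) can express the parent and ancestor relations, finiteness of sets, and least fixed points of definable monotone operators. By (L1) and (L2), it can also express being a forest model of a given flat knowledge base.

We use Rabin's theorems (Rabin, 1969, 1972; see Thomas, 1997): *satisfiability of MSO sentences over finitely labeled infinite binary trees is decidable, and every satisfiable sentence holds in a regular tree*, that is, one with finitely many nonisomorphic subtrees. A forest with a regular encoding has bounded branching and finitely many isomorphism types of ordered labeled subtrees.

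## 3. Determined Inputs

In this section we describe what an algorithm can hope to achieve and state our main result. We begin with four examples over $\Gamma=\{B,R\}$:

$$\begin{aligned}
\mathcal K_1&=\{A(a),\ A\sqsubseteq\exists R.A\}, &
\mathcal K_2&=\mathcal K_1\cup\{B(a)\},\\
\mathcal K_3&=\{A(a),\ A\sqsubseteq\ \geq 2\,R.A\}, &
\mathcal K_4&=\{A(a),\ A\sqsubseteq\forall R.A',\ A'\sqsubseteq B\}.
\end{aligned}$$

The first three are HT-safe but not acyclic, and the fourth is not HT-safe, so the earlier theorem covers none of them. Yet $\mathcal K_4$ is decided by the single query $\{\forall R.B(a)\}$. We will see that $\mathcal K_1$ also admits an algorithm, whereas $\mathcal K_2$ and $\mathcal K_3$ do not.

**Definition 1.** *A pair $(\Gamma,\mathcal K_v)$ is* solvable *if there is an import-by-query algorithm for the class of all $\langle\Gamma,\mathcal K_v,\mathcal T\rangle$ with $\mathcal T$ admissible.*

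*An input $\langle\Gamma,\mathcal K_v,\mathcal T_h\rangle$ is* determined *if there is a finite set $\mathcal Q$ of queries such that $\mathcal K_v\cup\mathcal T$ is equisatisfiable with $\mathcal K_v\cup\mathcal T_h$ for every admissible $\mathcal T$ that gives the same answers as $\mathcal T_h$ on $\mathcal Q$.*

**Proposition 1.** *If $(\Gamma,\mathcal K_v)$ is solvable, then every input $\langle\Gamma,\mathcal K_v,\mathcal T_h\rangle$ is determined.*

*Proof.* By König's lemma, the computation tree of the algorithm on this input is finite. Let $\mathcal Q$ consist of the queries in this tree. Every TBox that agrees with $\mathcal T_h$ on $\mathcal Q$ produces the same tree. □

Our main result shows that this is the only obstacle: whenever finitely many answers suffice, one can recognize this effectively.

**Theorem 1.** *There is a deterministic algorithm $\mathsf{ibq}^*$, using the ABox satisfiability oracle, with the following properties for $\mathcal K_v$ and $\mathcal T_h$ in $\mathcal{ALCHIQ}$.*

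1. *It halts exactly on the determined inputs, and then answers correctly. Hence it is an import-by-query algorithm for the class of all inputs with $(\Gamma,\mathcal K_v)$ solvable.*
2. *If $\mathcal K_v$ is HT-safe and acyclic, with numbers in unary, then it runs in time $2^{N^{O(1)}}$ and each query has size $N^{O(1)}$.*
3. *If $\mathcal K_v$ is HT-safe and $\mathcal T_h$ is in $\mathcal{ALCHI}$, then it halts.*
4. *Given $\Gamma$ and an HT-safe $\mathcal K_v$, it is decidable whether $(\Gamma,\mathcal K_v)$ is solvable, or equivalently whether $\mathsf{ibq}^*$ halts for every admissible $\mathcal T_h$.*

## 4. The Exact Limits of Import-by-Query for HT-Safe Knowledge Bases

In this section we identify the HT-safe knowledge bases all of whose inputs are determined. We call a structure over $\Gamma$ *$\mathcal T$-consistent* if it immerses into the $\Gamma$-reduct of a model of $\mathcal T$. We call it *adequate* if the $\Gamma$-reduct of some model of $\mathcal K_v$ immerses into it.

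### 4.1 Consequences of HT-Safety

**Lemma 4.** *HT-safety is decidable in exponential time. If $\mathcal K_v$ is HT-safe, $I\models\mathcal K_v$, and $I|_\Gamma$ is an induced substructure of a $\Gamma$-structure $Y$, then $Y$ expands to a model of $\mathcal K_v$.*

*Proof.* Note that head atoms remain true when passing from an induced substructure to the whole structure. Condition (S2) is syntactic. If it holds, no reduced rule has a role of $\Gamma$ in its body, and then (S1) need only be checked on one-element structures. Indeed, expand each element of an arbitrary structure separately, so that roles outside $\Gamma$ form only loops. Every match of a body then lies within one element. This proves the first claim.

For the second, keep $I$, and expand each other element of $Y$ separately to a one-element model of the reduced rules in which no safe concept holds. Each of these is a model of $\mathcal R_v$. By (S2), every match of a body lies within $I$ or within a single new element, so its head holds. The normalized ABox remains true as well. □

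**Lemma 5.** *A structure is $\mathcal T$-consistent if and only if it is an induced substructure of the $\Gamma$-reduct of a model of $\mathcal T$. If $\mathcal K_v$ is HT-safe and $\mathcal T$ is admissible, then $\mathcal K_v\cup\mathcal T$ is satisfiable if and only if some adequate structure is $\mathcal T$-consistent.*

*Proof.* Given an immersion into $J|_\Gamma$ with $J\models\mathcal T^\flat$, give each element and edge the full label of its image and apply Lemma 1. The converse is trivial.

The $\Gamma$-reduct of a model of $\mathcal K_v\cup\mathcal T$ is adequate and $\mathcal T$-consistent. Conversely, an adequate $\mathcal T$-consistent structure yields a model $I$ of $\mathcal K_v$ with $I|_\Gamma$ $\mathcal T$-consistent. So $I|_\Gamma$ is an induced substructure of $J|_\Gamma$ for some $J\models\mathcal T$. By Lemma 4, $J|_\Gamma$ expands to a model of $\mathcal K_v$. The two expansions share only $\Gamma$, so they can be combined. □

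For a finite $\Gamma$-structure $F$, let $\mathsf{diag}(F)$ be the ABox of all literals true in $F$, including equalities and inequalities. It is connected because of the inequalities. By Lemma 5, this query asks whether $F$ is $\mathcal T_h$-consistent.

**Lemma 6.** *An input with HT-safe $\mathcal K_v$ is determined if (a) $\mathcal K_v\cup\mathcal T_h$ is unsatisfiable, or (b) some finite adequate structure $F$ is $\mathcal T_h$-consistent.*

*Proof.* In case (b), the query $\mathsf{diag}(F)$ suffices by Lemma 5.

In case (a), let $\Theta$ contain, for each finite $F$ that is not $\mathcal T_h$-consistent, the first-order sentence forbidding $F$ as an induced substructure. If $I\models\mathcal K_v\cup\Theta$, then $I|_\Gamma$ is $\mathcal T_h$-consistent by compactness, contradicting Lemma 5. So $\mathcal K_v\cup\Theta_0$ is unsatisfiable for some finite $\Theta_0\subseteq\Theta$. Every TBox that rejects the corresponding diagrams entails $\Theta_0$. □

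### 4.2 Hidden Ontologies without Cardinality Restrictions

**Theorem 2.** *If $\mathcal K_v$ is HT-safe and $\mathcal T_h$ is in $\mathcal{ALCHI}$, then the input is determined.*

*Proof.* By Lemma 6 we may assume that $\mathcal K_v\cup\mathcal T_h^\flat$ has a model $M$, and by Lemma 2 that $M$ has bounded degree. Color $M$ so that distinct elements at distance at most 2 get different colors, and let $s(x)$ be the colored star of $x$.

Define a finite structure $F$ on the values of $s$. Put $\lambda(s(x))=\lambda(x)$, put $\lambda(s(x),s(y))=\lambda(x,y)$ whenever $x$ and $y$ are neighbors, and add no other edges. This is well defined because $s(x)$ has only one link to the color of $y$, and $s$ is an immersion. The same links occur at $s(x)$ as at $x$, so $F\models\mathcal T_h^\flat$ by (L2). Thus $F|_\Gamma$ is adequate and $\mathcal T_h$-consistent, and Lemma 6 applies. □

Here $\mathcal K_v$ may use both inverse roles and counting, and it need not have a finite model.

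### 4.3 A Necessary and Sufficient Condition

With cardinality restrictions, a hidden TBox can orient the edges so that each element has at most one predecessor. A finite connected structure consistent with it then has at most one cycle. Our condition says that structures of this shape are enough.

**Definition 2.** *Let $X$ be a forest. For a set $Z$ and an ancestor $u$ of $v$, let $Z[u,v)$ consist of the elements of $Z$ in the subtree of $u$ but not in the subtree of $v$. A* spine *is a pair $(H,Z)$ such that*

- *$H$ is an infinite set of non-roots on one branch, any two at least three levels apart;*
- *$Z$ contains that branch from the first element of $H$ onward; and*
- *$Z[u,v)$ is finite for all $u$ above $v$ in $H$.*

*A* ring *of the spine is obtained, for some $u$ above $v$ in $H$, from the substructure induced by $Z[u,v)$ by adding an edge labeled $\lambda(v',v)$ from the parent $v'$ of $v$ to $u$.*

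Let $n$ be the number of individuals of $\mathcal K_v$. A link over $\Gamma\cup\mathsf{sig}(\mathcal K_v)$ is *private* if its edge label mentions no role of $\Gamma$. Let $m$ be $n$ plus the number of private links.

**Definition 3.** *A forest model $M$ of $\mathcal K_v$* folds *if $X=M|_\Gamma$ has a finite nonempty subset $Z_0$ and a list of at most $m$ spines such that, however one ring is chosen from each spine, the disjoint union of $X[Z_0]$ and the chosen rings is adequate.*

**Theorem 3.** *For HT-safe $\mathcal K_v$, the following statements are equivalent, and it is decidable whether they hold.*

1. *Every input $\langle\Gamma,\mathcal K_v,\mathcal T_h\rangle$ is determined.*
2. *For each admissible $\mathcal T$ with $\mathcal K_v\cup\mathcal T$ satisfiable, some finite adequate structure is $\mathcal T$-consistent.*
3. *Every forest model of $\mathcal K_v$ folds.*

The proof is in Appendix A. Intuitively, hidden labels must repeat along every spine, so some ring of each spine is consistent with the hidden TBox. Conversely, a regular model that does not fold can be described by a hidden TBox for which no finite set of answers suffices.

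We now return to the examples.

- A forest model of $\mathcal K_1$ contains an infinite $R$-walk. If the walk repeats an element, a finite part of the model contains a directed $R$-cycle. Otherwise it eventually descends a branch, which gives a spine all of whose rings contain such a cycle. A structure with a directed $R$-cycle is adequate, so every forest model folds.
- For $\mathcal K_2$, take the infinite $R$-chain with $B$ only at the root. Its rings omit $B$ and its finite parts have no infinite $R$-walk, so it does not fold. This is the knowledge base used in Theorem 9 of Cuenca Grau and Motik (2012).
- For $\mathcal K_3$, take the binary tree with $R$ directed downward. In its finite parts and rings, each element has at most one $R$-predecessor. The image of $A$ under an immersion would be a nonempty finite set in which each element has two $R$-successors, which is impossible.

## 5. Import-by-Query Algorithms

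In this section we present the two procedures that make up $\mathsf{ibq}^*$. The first places no condition on $\mathcal K_v$. The second is a faster procedure for the inputs of the earlier theorem.

### 5.1 A Universal Algorithm

The idea is to keep asking queries until only one result remains possible. The difficulty is to recognize this moment, since neither the size nor the private signature of $\mathcal T_h$ is bounded.

**Definition 4.** *Let $\mathcal P$ and $\mathcal N$ be finite sets of flat knowledge bases. An $\mathcal{ALCHIQ}$ TBox* fits *$(\mathcal P,\mathcal N)$ if it shares only symbols of $\Gamma$ with them, is consistent with each member of $\mathcal P$, and is inconsistent with each member of $\mathcal N$.*

**Theorem 4.** *Given $\Gamma$, $\mathcal P$, and $\mathcal N$, it is decidable whether some TBox fits $(\mathcal P,\mathcal N)$.*

The proof is in Appendix B. It shows that a fitting TBox can be taken to describe the neighborhoods of some radius in forest models of $\mathcal P$. Inconsistency with such a TBox is witnessed by boundedly many rounds of an elimination process on the forests. The existence of forests with such a bound is then reduced to MSO satisfiability.

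**Definition 5.** *The* enumeration algorithm *asks all queries in some effective order. After each answer, let $\mathcal P$ and $\mathcal N$ be the flattened queries answered positively and negatively so far. The algorithm accepts if no TBox fits $(\mathcal P,\mathcal N\cup\{\mathcal K_v\})$, rejects if no TBox fits $(\mathcal P\cup\{\mathcal K_v\},\mathcal N)$, and continues otherwise.*

**Theorem 5.** *The enumeration algorithm halts exactly on the determined inputs, and its answers are correct.*

*Proof.* Both tests are effective by Theorem 4. Up to renaming symbols outside $\Gamma$, the TBoxes fitting $(\mathcal P,\mathcal N)$ are the admissible TBoxes that agree with $\mathcal T_h$ on the queries asked so far. The algorithm accepts when all of them are consistent with $\mathcal K_v$, and rejects when none is. Since $\mathcal T_h$ is among them, the answer is correct. The algorithm halts exactly when the queries asked determine the input, and every finite set of queries is eventually asked. □

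### 5.2 An Optimal Algorithm for Acyclic Inputs

Let $b$ be the sum of the numbers in the concepts $\geq j\,R.C$ of $\mathcal R_v$. We first show that acyclicity allows only very short chains of shared roles.

**Lemma 7.** *Let $\mathcal K_v$ be acyclic and $I\models\mathcal K_v$. There is a forest model $M$ of $\mathcal K_v$ such that $M|_\Gamma$ immerses into $I|_\Gamma$, each node has at most $b$ children, and no node is joined by roles of $\Gamma$ both to its parent and to a child.*

*Proof.* Consider the direct product $I\times D$ over $\Gamma\cup\mathsf{sig}(\mathcal K_v)$. It satisfies $\mathcal A_v$: positive assertions hold in both factors by (D1), and negative ones hold in $I$.

For each element $(x,d)$ and each concept $\geq j\,R.C$ of $\mathcal R_v$ that holds at $x$, and at $d$ in the sense of (D2), select $j$ witnesses of the form $(y,v_C)$. Consider a match of a rule body in a substar retaining the selected neighbors. It projects to matches in $I$ and $D$. Some head atom holds in $I$, and this atom holds in $D$ by (D2), so it holds in the substar. Thus the product is a model, and the selected neighbors form supports of size at most $b$. Let $M$ be given by Lemma 2 for these supports.

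The $D$-component of each node of $M$ is named or is a target of $\mathit{Succ}$. By (D3) and (D4), the projection from $M|_\Gamma$ to $I|_\Gamma$ therefore preserves all labels. By (D4), distinct neighbors of a node in $M|_\Gamma$ have the same $D$-component, so they have distinct $I$-components. Hence the projection is an immersion.

Finally, suppose that roles of $\Gamma$ join a node to its parent and to a child. Let $d,d',d''$ be the $D$-components of the parent, the node, and the child. Then $\mathit{Succ}(d,d')$ and $\mathit{Succ}(d',d'')$ hold, and $d''=v_C$ for some $C$. Now (D5) gives $\Gamma\text{-}\mathit{Desc}(d,d'')$ and (D4) gives $d=d''$. This contradicts acyclicity. □

**Definition 6.** *A* piece *is a structure $F$ over $\Gamma\cup\mathsf{sig}(\mathcal K_v)$ with at most $n(b+1)$ elements, each having a multiset of at most $b+1$ additional private links that start with its label, called* open. *Each star, extended by its open links, must satisfy $\mathcal R_v$, and $F|_\Gamma$ must be $\mathcal T_h$-consistent.*

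*The* piece algorithm *lists all pieces, using the queries $\mathsf{diag}(F|_\Gamma)$. It repeatedly deletes a piece that has an open link whose inverse is open in no remaining piece. It accepts if some surviving piece satisfies $\mathcal A_v$ under some assignment of the individuals, and rejects otherwise.*

**Theorem 6.** *The piece algorithm is an import-by-query algorithm for HT-safe acyclic inputs. With numbers in unary, it runs in deterministic time $2^{N^{O(1)}}$ and asks queries of size $N^{O(1)}$. With numbers in binary, a nondeterministic variant runs in time $2^{N^{O(1)}}$.*

*Proof.* Suppose that $I\models\mathcal K_v\cup\mathcal T_h$, and take $M$ from Lemma 7. Cut every parent–child edge that carries no role of $\Gamma$, leaving an open link at both ends, and keep all roots in one part. One part consists of the roots and some of their children, and every other part consists of one node and some of its children. These parts are pieces, none is ever deleted, and the first satisfies $\mathcal A_v$.

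Conversely, start with a surviving piece that satisfies $\mathcal A_v$. For each unmatched open link $w$, add a fresh copy of a surviving piece with an open link $w^-$, and turn the two into an edge. In the limit we obtain a model of $\mathcal K_v$ by (L1). Its $\Gamma$-reduct is a disjoint union of $\mathcal T_h$-consistent structures. Models of $\mathcal T_h$ are closed under disjoint unions, so $\mathcal K_v\cup\mathcal T_h$ is satisfiable by Lemma 5.

With numbers in unary, $b\le N$. Pieces and diagrams then have polynomial size, so enumeration, checking, and deletion take exponential time. With numbers in binary, pieces have exponential size. We then guess one piece satisfying $\mathcal A_v$ and at most one further piece per private link, and verify that they are pieces whose open links are closed under inversion. A rule has at most $N$ variables, so verification takes exponential time. □

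*Proof of Theorem 1.* Algorithm $\mathsf{ibq}^*$ first tests HT-safety and acyclicity, which takes exponential time by Lemma 4. It runs the piece algorithm if both hold, and the enumeration algorithm otherwise. Claims 1 and 2 follow from Proposition 1 and Theorems 5 and 6. Claim 3 follows from Theorem 2. By Claim 1 and Proposition 1, a pair is solvable exactly when all its inputs are determined, so Claim 4 follows from Theorem 3. □

## 6. Lower Bounds on the Complexity of Import-by-Query Reasoning

In this section we show that the time bound in Theorem 1 is optimal, and that it has no counterpart for all solvable pairs.

**Proposition 2.** *Satisfiability of HT-safe acyclic inputs is ExpTime-hard, even if $\Gamma=\mathcal T_h=\emptyset$.*

*Proof.* Satisfiability of $\mathcal{ALC}$ knowledge bases is ExpTime-hard (Schild, 1991), and they translate in polynomial time into equisatisfiable HT-rules and a normalized ABox (Motik et al., 2009). Take a fresh concept $G$. Add $G(x)$ to every body, assert $G$ of all individuals, and add rules propagating $G$ along every role in both directions. This preserves satisfiability, since $G$ denotes a union of connected components and may denote the whole domain. The new rules hold when all symbols are empty, so they are HT-safe for $\Gamma=\emptyset$. Acyclicity holds because no role is shared. □

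**Proposition 3.** *No import-by-query algorithm for the solvable pair $(\{B,R\},\mathcal K_1)$ has a running time bounded independently of $\mathcal T_h$.*

*Proof.* Let $\mathcal T_k$ state that $P_0,\dots,P_{k-1}$ partition the domain and that $P_i\sqsubseteq\forall R.P_{(i+1)\bmod k}$. Let $\mathcal T_k'$ additionally forbid $R$-walks of length $k$, using $k$ nested existential restrictions. Then $\mathcal K_1$ is consistent with $\mathcal T_k$ but not with $\mathcal T'_k$. Every model of $\mathcal T_k$ with fewer than $k$ elements satisfies $\mathcal T_k'$.

Suppose that a query $\mathcal A$ holds in a model of $\mathcal T_k$. Apply Lemma 2 to the flattening of $\mathcal A$, retaining the labels $P_i$, and cut the forest below the nesting depth of $\mathcal A$. The result is a model of $\mathcal A\cup\mathcal T_k$ whose size is bounded in terms of $\mathcal A$ alone. Hence $\mathcal T_k$ and $\mathcal T'_k$ agree on any fixed finite set of queries once $k$ is large. An algorithm with bounded running time can write only finitely many different queries. □

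## 7. Related Work

Import-by-query was introduced by Cuenca Grau et al. (2009) and developed by Cuenca Grau and Motik (2012). The framework, HT-safety, and acyclicity are theirs. So is the method of proving impossibility by two indistinguishable TBoxes, which underlies Propositions 1 and 3. The extension property in Lemma 4 is a model-theoretic form of their completeness argument. They remark that HT-safety is undecidable, but Lemma 4 shows that (S2) makes it decidable. The argument is the one-point criterion known from work on modularity (Konev, Lutz, Walther, & Wolter, 2013). We do not subsume their algorithms that rely on a promise about the language of $\mathcal T_h$, such as the polynomial one for $\mathcal{EL}$.

The closest problem to Theorem 4 is consistency-based ontology fitting. Funk, Grosser, and Lutz (2025) characterize it by homomorphisms for $\mathcal{ALC}$ and $\mathcal{ALCI}$, and also discuss number restrictions. Their examples are ABoxes of atomic assertions, whereas ours are knowledge bases with their own axioms and private symbols. Jung, Lutz, Pulcini, and Wolter (2021) decide separability by $\mathcal{ALCI}$ concepts with a restricted signature and helper symbols, using functional bisimulations. Immersions and coverings play the corresponding role here. Lemma 3 adapts the encoding of constraint templates by TBoxes (Lutz & Wolter, 2012).

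Jung, Lutz, Martel, Schneider, and Wolter (2017) decide conservative extensions in the two-variable guarded fragment. They replace an unknown depth bound by markers on a regular tree, and Appendix B.3 borrows this device. Our deletion procedures are forms of type elimination (Pratt, 1979), and the proof of Theorem 2 is a filtration argument.

## 8. Conclusion

We have shown that a single algorithm handles every $\mathcal{ALCHIQ}$ knowledge base for which import-by-query against all hidden $\mathcal{ALCHIQ}$ TBoxes is possible. For HT-safe knowledge bases, this possibility is decidable. For those that are also acyclic, with numbers in unary, reasoning takes deterministic exponential time.

It remains open whether solvability is decidable without HT-safety, and what its complexity is in the HT-safe case. Nominals and transitive roles are also outside our results.

## Appendix A. Proof of Theorem 3

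Statement 2 implies Statement 1 by Lemma 6. We first show that Statement 3 is decidable, and then prove the other two implications.

### A.1 Decorations and Decidability

The following notions are also used in Appendix B. Fix a flat knowledge base $\mathcal K$, let $\Sigma=\Gamma\cup\mathsf{sig}(\mathcal K)$, and let $X$ be a $\Gamma$-structure in which each element has finitely many neighbors. The letter $W$ always denotes a set of private links over $\Sigma$ that is closed under inversion.

An *item* is a triple $(x,y,f)$, where $y$ is a neighbor of $x$ and $f$ is a link over $\Sigma$ whose $\Gamma$-part is $\mathsf{lk}(x,y)$. Its *reverse* is $(y,x,f^-)$.

A *$W$-decoration* of $x$ consists of

- a label $t$ over $\Sigma$ with $\Gamma$-part $\lambda(x)$,
- at most one item $(x,y,f)$ for each neighbor $y$, and
- a multiset of links from $W$.

All these links must start with $t$, and together they must form a star satisfying the flat axioms of $\mathcal K$. The decoration is *full* if it has an item for every neighbor. It *avoids* a set $E$ if none of its items is in $E$.

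A *placement* consists of a $\Sigma$-structure $C$ that satisfies the ABox of $\mathcal K$ and has only named elements, an immersion $g:C|_\Gamma\to X$, and a decoration of $g(a)$ for each $a\in C$. This decoration must have label $\lambda(a)$, contain the item $(g(a),g(a'),\mathsf{lk}(a,a'))$ for each neighbor $a'$ of $a$ in $C|_\Gamma$, and contain the private links of $a$ with their multiplicities.

These notions are MSO-definable on forests. An edge either joins roots or is identified by its lower end, so a set of items is coded by a fixed tuple of sets of nodes. By (L2), links need only be counted up to a computable threshold, which we take to exceed the number of individuals. Finally, there are finitely many choices of $C$ up to isomorphism.

In the rest of this appendix, $\mathcal K=\mathcal K_v$.

**Lemma 8.** *$X$ is adequate if and only if there are $W$ and a set $E$ of items such that the following hold, where a $W$-decoration is called* good *if it avoids $E$.*

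- **(A1)** *The reverse of each item outside $E$ belongs to a good decoration.*
- **(A2)** *Each link in $W$ belongs to a good decoration.*
- **(A3)** *There is a placement with good decorations.*

*If $X$ is adequate, then so is a union of at most $m$ of its connected components.*

*Proof.* Let $I\models\mathcal K_v$, and let $h:I|_\Gamma\to X$ be an immersion. Let $W$ be the set of private links of $I$. The star of each $u$ induces a decoration of $h(u)$, with the items $(h(u),h(u'),\mathsf{lk}(u,u'))$ for the neighbors $u'$ of $u$ in $I|_\Gamma$. Let $E$ consist of the items that do not arise in this way. Then (A1)–(A3) hold.

Conversely, start with the structure $C$ of the placement. For each item or private link of an assigned decoration that is not yet realized, attach a fresh neighbor via the corresponding link. By (A1) or (A2), we can assign to this neighbor a good decoration containing the reverse item or inverse link, which is thereby realized. In the limit, every element has the star of its decoration, so we obtain a model of $\mathcal K_v$. Sending each element to the element of $X$ that its decoration belongs to is an immersion of the $\Gamma$-reduct.

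For the last claim, keep the components that meet the placement, and one component witnessing (A2) for each link in $W$. Conditions (A1)–(A3) remain true. □

The disjoint union in Definition 3 is MSO-definable in $m+1$ copies of $M$, with $Z_0$, the spines, and the ends of the rings as parameters. The additional edge of a ring is identified by its endpoint $u$. By Lemma 8, adequacy of this union is therefore MSO-definable, and so is folding. We can thus compute an MSO sentence stating that $M$ is a forest model that does not fold. By Rabin's theorem, Statement 3 is decidable.

### A.2 Sufficiency of Folding

Assume Statement 3, and let $\mathcal K_v\cup\mathcal T$ be satisfiable. By Lemma 2, $\mathcal K_v\cup\mathcal T^\flat$ has a forest model $J$. Its $\Sigma$-reduct folds; fix $Z_0$ and the spines. In each spine $(H,Z)$, choose $u$ above $v$ in $H$ such that the links to $u$ and to $v$ from their parents coincide in $J$. This is possible because $H$ is infinite.

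Form the disjoint union of $J[Z_0]$ and the corresponding rings, keeping the full labels of $J$. Each of its stars is a substar of a star of $J$. By Lemma 1, its $\Gamma$-reduct is $\mathcal T$-consistent. This reduct is also finite and adequate, which proves Statement 2.

### A.3 Necessity of Folding

Assume Statement 1. If some forest model does not fold, then by Section A.1 and Rabin's theorem some regular forest model does not fold. It therefore suffices to show that every regular forest model $M$ folds. Let $X=M|_\Gamma$ and $q=n+3$.

**A finite adequate structure.** Give each root its own color. Color each other node by the isomorphism type of its ordered labeled subtree (including the label of the edge from its parent), its position among its siblings, and its depth modulo $q$. There are finitely many colors, and all stars are proper. Let $\mathcal T_1=\mathcal T[\mathcal S]$, where $\mathcal S$ consists of all substars of the colored stars of $X$. Then $\mathcal K_v\cup\mathcal T_1$ is satisfiable. Let $\mathcal Q$ be a finite set of queries that determines this input.

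Each query in $\mathcal Q$ that is consistent with $\mathcal T_1$ holds in a colored structure with stars in $\mathcal S$, and this structure has bounded degree. Keep only the elements whose distance from the named ones is at most the nesting depth of the query. The result is finite, still satisfies the query, and still has its stars in $\mathcal S$. Let $F$ be the disjoint union of these finite structures and an isolated copy of a root.

Apply Lemma 3 again with new symbols, using the elements of $F$ as colors and allowing all substars of the stars of $F$. This gives a TBox $\mathcal T_2$ such that the $\Gamma$-reduct of each of its models immerses into $F$. The structure $F$ expands to a model of $\mathcal T_1\cup\mathcal T_2$, so this TBox agrees with $\mathcal T_1$ on the positive queries in $\mathcal Q$. It agrees on the negative ones by monotonicity. Hence $\mathcal K_v\cup\mathcal T_1\cup\mathcal T_2$ is satisfiable, and $F$ is adequate. By Lemma 8, we may assume that $F$ has at most $m$ components.

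**The shape of the components.** We keep the original coloring of $F$. For each edge of $X$ that does not join two roots, the colors determine which end is the parent. Orient the edges of $F$ by the same rule. Each element then has at most one parent, and elements with root colors have none. The choice of colors also gives the following property.

> (†) If $x\in F$ and $v\in X$ have the same color, then they have the same label. For each child $y$ of $x$, the node $v$ has exactly one child with the color of $y$, and the two edges have the same label.

Suppose that a component $G$ of $F$ has no directed cycle. Map each parentless element to a node of $X$ of the same color, and extend the map downward by (†). Edges between root-colored elements are preserved as well, since these colors identify the roots. Distinct neighbors have distinct colors, so the map is an immersion. Let $Z_0$ contain the roots and the images of all such components.

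Otherwise, $G$ is a single directed cycle with finite trees directed away from it. It contains no root colors, and the length of the cycle is a positive multiple of $q$. Choose $x_0$ on the cycle and $u_0\in X$ of the same color. By (†), the directed walks from $x_0$ correspond injectively to descending paths from $u_0$. Let $Z$ be the set of their endpoints, and let $u_i$ be the endpoint for the walk that goes round the cycle $i$ times. Then $(\{u_0,u_1,\dots\},Z)$ is a spine. Its ring from $u_i$ to $u_j$ is a $(j-i)$-fold covering of $G$.

**Lifting to the rings.** Choose any ring from each of these spines. Since $F$ is adequate, Lemma 2 gives a forest model $M'$ of $\mathcal K_v$ with an immersion $M'|_\Gamma\to F$. Consider a component $Y$ of $M'|_\Gamma$, mapped into a component $G$. If $G$ has no directed cycle, then $Y$ immerses into $X[Z_0]$.

Otherwise, $Y$ is a loop-free tree. Indeed, a loop or cycle in $Y$ would lie among the at most $n$ roots of $M'$. Its image would be a loop or a closed walk without backtracking of length at most $n$, whereas the only cycle of $G$ has length at least $q>n$. An immersion of a tree lifts through a covering edge by edge, so $Y$ immerses into the chosen ring.

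The disjoint union of $X[Z_0]$ and the chosen rings is therefore adequate, and $M$ folds. □

## Appendix B. Proof of Theorem 4

If $\mathcal P=\emptyset$, then $\{\top\sqsubseteq\bot\}$ fits. So let $\mathcal P=\{\mathcal K^+_1,\dots,\mathcal K^+_p\}$ with $p\geq1$. A *candidate* is a disjoint union $X$ of *parts* $X_1,\dots,X_p$, where $X_i$ is the $\Gamma$-reduct of a forest model of $\mathcal K_i^+$.

Fix $\mathcal K\in\mathcal N$, and use the notions of Section A.1 for $\mathcal K$ and $X$. For a set $E$ of items, let $\Phi_W(E)$ be the set of items whose reverse belongs to no full $W$-decoration avoiding $E$. This operator is monotone. Put
$$E^W_0=\emptyset,\qquad E^W_{k+1}=\Phi_W(E^W_k).$$

Let $\Pi$ be a set of parts. Call a decoration *good* if it is a full $W$-decoration of an element of a part in $\Pi$ and avoids $E$. The pair $(W,\Pi)$ *survives* $E$ if (A2) and (A3) hold with this meaning of good, and in addition:

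- **(B)** Every element of a part in $\Pi$ has a good decoration.

A pair that survives $E$ also survives every subset of $E$. We say that $X$ *$k$-refutes* $\mathcal K$ if no pair $(W,\Pi)$ survives $E^W_k$.

### B.1 From TBoxes to Refutations

**Lemma 9.** *If some TBox fits $(\mathcal P,\mathcal N)$, then there are $k$ and a candidate of bounded branching that $k$-refutes every member of $\mathcal N$.*

*Proof.* Let $\mathcal T$ fit. Take a forest model of bounded branching for each $\mathcal K^+_i\cup\mathcal T^\flat$. Let $J$ be the disjoint union of their reducts to $\Gamma\cup\mathsf{sig}(\mathcal T^\flat)$, with a fresh concept marking each part. Then $J\models\mathcal T^\flat$, and $X=J|_\Gamma$ is a candidate.

Fix $\mathcal K\in\mathcal N$ and $W$. The *type* of an item $(x,y,f)$ is the pair $(\mathsf{lk}_J(x,y),f)$, and the reverse of a type $(e,f)$ is $(e^-,f^-)$. Let $L_0=\emptyset$. Let $L_{j+1}$ consist of the types whose reverse occurs in no full $W$-decoration, of any element, all of whose item types are outside $L_j$. By induction, every item with a type in $L_j$ belongs to $E_j^W$. The sets $L_j$ increase and there are finitely many types. So some $k$ satisfies $L_k=L_{k+1}$ for all $\mathcal K$ and $W$.

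Suppose that $(W,\Pi)$ survives $E_k^W$. Call a full $W$-decoration *usable* if it decorates an element of a part in $\Pi$ and has no item type in $L_k$. Good decorations are usable. We build a model of $\mathcal K\cup\mathcal T^\flat$ in which each element is assigned some $x\in J$ and a usable decoration $\delta$ of $x$, and carries the labels of both.

Start with the placement $(C,g)$ given by (A3). Add to each edge $(a,a')$ of $C|_\Gamma$ the roles that hold of $(g(a),g(a'))$ in $J$. An element assigned $(x,\delta)$ needs one neighbor for each $J$-neighbor of $x$, and one for each private link of $\delta$. We meet each outstanding need with a fresh element, as follows.

- Let $z$ be a neighbor of $x$ in $X$, and let $(e,f)$ be the type of its item in $\delta$. Since $(e,f)\notin L_{k+1}$, some $y$ has a full $W$-decoration $\delta'$ that has an item of type $(e^-,f^-)$ and no item type in $L_k$. The elements $y$ and $z$ have the same $J$-label, so they lie in the same part, and $\delta'$ is usable. Assign $(y,\delta')$ to the new element, and give the edge the roles of both $e$ and $f$.
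- Let $z$ be a neighbor of $x$ in $J$ but not in $X$. Assign $z$ and a good decoration of $z$, which exists by (B). Label the edge as in $J$.
- Let $w$ be a private link of $\delta$. By (A2), some $y$ has a good decoration containing $w^-$. Assign these, and label the edge as in $w$.

In each case the edge also meets the corresponding need of the new element. In the limit, every star restricts to a star of $J$ on the signature of $J$, and to the star of a decoration on $\Sigma$. By (L1), we have a model of $\mathcal K\cup\mathcal T^\flat$. This contradicts the assumption that $\mathcal T$ fits. □

### B.2 From Refutations to TBoxes

**Lemma 10.** *If a candidate $X$ of bounded branching $k$-refutes every member of $\mathcal N$, then some TBox fits $(\mathcal P,\mathcal N)$.*

*Proof.* Let $n\geq1$ bound the number of individuals in each member of $\mathcal N$, and let $r=k+n$. Since $X$ has bounded degree, it has a coloring $c_0$ that distinguishes any two elements that are at distance at most $2r$, have different labels, or lie in different parts. The *trace* of a walk is its sequence of $c_0$-colors and edge labels. Let $c(x)$ be the set of traces of the walks of length at most $r$ from $x$. This is a finite coloring that determines $c_0$, and its stars are proper.

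Let $\mathcal S$ be the set of $c$-colored stars of $X$. Let $\mathcal T$ extend $\mathcal T[\mathcal S]$ with the axioms $P_\gamma\sqsubseteq\exists G.P_{\gamma'}$, for all $c$-colors $\gamma,\gamma'$ that occur in the same part, where $G$ is a fresh role. Each $X_i$ expands to a model of $\mathcal T$, so $\mathcal T$ is consistent with each $\mathcal K_i^+$.

Suppose that $I\models\mathcal K\cup\mathcal T$ for some $\mathcal K\in\mathcal N$. Let $W$ be the set of private links of $I|_\Sigma$, and let $\Pi$ be the set of parts whose colors occur in $I$. We show that $(W,\Pi)$ survives $E^W_k$. Walks and distances in $I$ refer to $I|_\Gamma$.

We first claim that elements $u\in I$ and $x\in X$ with the same $c$-color have the same traces of each length $j\le r$. This is clear for $j=0$. For $j>0$, the colored star of $u$ is that of some $x'\in X$. The induction hypothesis, applied to their corresponding neighbors, shows that $u$ and $x'$ have the same traces of length $j$. So do $x'$ and $x$, since $c(x')=c(x)$.

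Fix such $u$ and $x$. Map each $u'$ within distance $r$ of $u$ to the unique element $h(u')$ within distance $r$ of $x$ that has the same $c_0$-color. In both structures, a walk is determined by its start and its trace. Hence, if $u'$ has distance less than $r$ from $u$, the map $h$ is a label-preserving bijection from the neighbors of $u'$ to those of $h(u')$. The star of $u'$ in $I|_\Sigma$ thus induces a full $W$-decoration $\delta(u')$ of $h(u')$.

Next, $\delta(u')$ avoids $E_j^W$ whenever $u'$ has distance less than $r-j$ from $u$. This is trivial for $j=0$. For the step from $j$ to $j+1$, the reverse of any item of $\delta(u')$ belongs to $\delta(u'')$ for a neighbor $u''$ of $u'$. This decoration avoids $E^W_j$ by the induction hypothesis, so the item is not in $E^W_{j+1}$. Consequently, $\delta(u')$ is good whenever $u'$ has distance less than $n$ from $u$.

Every color of a part in $\Pi$ occurs in $I$, by the axioms for $G$, which gives (B). Every link in $W$ occurs at some $u$, which gives (A2). For (A3), let $C$ be induced in $I|_\Sigma$ by the named elements. In each component of $C|_\Gamma$, choose an element $u$ and use a corresponding map $h$. All elements of the component have distance less than $n$ from $u$, so we obtain a placement with good decorations.

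Thus $(W,\Pi)$ survives $E^W_k$, a contradiction. Hence $\mathcal T$ fits. □

### B.3 Removing the Bounds

By Lemmas 9 and 10, it remains to decide the following statement.

> (‡) There are $k$ and a candidate of bounded branching that $k$-refutes every member of $\mathcal N$.

A *marking* of a candidate is a set of nodes that meets every infinite branch infinitely often. Regard the candidate as one tree with an unmarked top node. Let $V(x)$ be the set of elements $z$ such that the tree path from $x$ to $z$ contains at most two marked nodes.

Fix $\mathcal K$ and $W$. For a set $Y$ of elements, let $E^W[Y]$ be the least fixed point of
$$E\ \longmapsto\ \{(x,y,f)\in\Phi_W(E)\mid y\in Y\}.$$
It has two properties.

1. If $(x,y,f)\in E_k^W$ and $Y$ contains all elements within distance $k$ of $x$, then $(x,y,f)\in E^W[Y]$. This follows by induction on $k$, because membership of $(x,y,f)$ in $\Phi_W(E)$ depends only on the items of $E$ that start at $y$.
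2. If at most $k$ items have their second component in $Y$, then $E^W[Y]\subseteq E^W_k$, because the fixed point is reached within $k$ rounds.

Let $E_*^W$ be the set of items $(x,y,f)$ that belong to $E^W[V(x)]$. By Sections 2.4 and A.1, we can compute an MSO sentence $\varphi$ stating that the tree encodes a candidate with a marking and that, for each $\mathcal K\in\mathcal N$, no pair $(W,\Pi)$ survives $E_*^W$. We show that $\varphi$ is satisfiable if and only if (‡) holds.

Assume (‡). Mark the nodes whose depth is a positive multiple of $k+1$, where roots have depth 0. If a walk of length at most $k$ leads from $x$ to $z$, then it visits every node on their tree path except possibly the top node. The depths of these nodes differ by at most $k$, and a tree path has at most two nodes of each depth. Hence $z\in V(x)$. Property 1 gives $E_k^W\subseteq E_*^W$, so $\varphi$ holds.

Conversely, if $\varphi$ is satisfiable, then it holds for a regular marked candidate, which has bounded branching. By König's lemma, the unmarked descending paths from any given node have bounded length. By regularity, one bound works for all nodes. The sets $V(x)$ therefore have bounded size. Property 2 then yields a single $k$ with $E_*^W\subseteq E_k^W$ for all $\mathcal K$ and $W$, so (‡) holds.

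Satisfiability of $\varphi$ is decidable by Rabin's theorem, which completes the proof. □
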